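# Nonparametric Regression with Missing Values and a Many-Level Discrete Covariate

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study estimation of $m(x)=E(Y|X=x)$ at an interior point from $n$ observations. The response is bounded and missing at random given the $d$-dimensional continuous covariate $X$ and an auxiliary discrete covariate with $k\le n$ levels of comparable probability. Within each level the design density, the missing propensity and the conditional mean are Hölder smooth of order $s$, and the first two are bounded away from zero. No relation between the levels is assumed.

We prove that the full-data rate $n^{-s/(2s+d)}$ is attainable if and only if $k=O\{n/(\log n)^{1+d/s}\}$. Beyond this threshold we find the order of the logarithm of the risk inflation. A polynomial rate is attainable if and only if $k=O(n/\log n)$. When $k$ is of smaller order than the first threshold, the proposed estimator is first order equivalent to an augmented inverse probability weighted estimator that knows the propensity and the conditional mean of every level.

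*Keywords:* Auxiliary covariate; Incidental parameters; Minimax rate; Missing at random; Sparse cells; U-statistics.

## 1 Introduction

Survey and clinical data often combine a few continuous covariates with categorical ones whose cross-classification has many sparsely occupied cells. Discrete kernel smoothing (Aitchison and Aitken, 1976; Li and Racine, 2007) deals with sparse cells by pooling them, which works when the cells resemble one another. Missing responses make pooling hazardous. If the cell affects both the response and the chance of observing it, merging cells brings back the selection bias that conditioning was meant to remove.

Regression with responses missing at random given the regressors is well understood; see Chu and Cheng (1995) and Efromovich (2011). Chen and Tang (2011) treated mixed continuous and discrete regressors. They pointed out that missingness at random may be credible only given a further variable $Z$, such as the match coding group in the US Census. They assumed that $Z$ does not predict the response, which lets their estimators ignore it, and their theory keeps the number of cells fixed. Yet an interviewer, a clinic or a census block can easily predict the response, and such variables have many levels. We ask how many levels can be adjusted for without losing accuracy.

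For predictive auxiliary variables, Wang, Rotnitzky and Lin (2010) proposed augmented inverse probability weighted (AIPW) kernel estimators. Kennedy (2023) gave conditions under which nonparametric estimates of the nuisance functions may be substituted in such estimators. Undersmoothing and higher order corrections weaken these conditions (Robins et al., 2008, 2017; Newey and Robins, 2018; Kennedy et al., 2024).

These works do not treat a growing number $k$ of levels, but their remainders can be evaluated at the per-level sample size $\nu=n/k$. Take one continuous covariate and two derivatives, so that the full-data rate is $n^{-2/5}$.

- The doubly robust remainder $\nu^{-4/5}$ allows $k$ up to $n^{1/2}$.
- Kernel imputation within levels, at the usual bandwidth, needs occupied windows and allows $k$ up to $n^{4/5}$.
- An undersmoothed second order remainder $\nu^{-4}$ allows $k$ up to $n^{9/10}$.

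Each of these requires polynomially many observations per level.

Without a continuous covariate, Zeng et al. (2024) bounded the minimax risk of an average treatment effect under arbitrary cell probabilities, and Ali (2026) obtained subpolynomial rates for a mean latent proportion in Poisson mixtures. The underlying difficulty is that of incidental parameters (Neyman and Scott, 1948; Robins and Ritov, 1997). In our problem each incidental parameter is a triple of unknown functions.

In this paper we show that a power of $\log n$ observations per level is enough, and we find the power. The levels are assumed to have comparable probabilities. The design density, propensity and conditional mean of each level have a common smoothness $s$, and the first two are bounded away from zero. In the example above, the rate $n^{-2/5}$ at a point is then attainable exactly when $k=O\{n/(\log n)^{3/2}\}$. Near this boundary almost every level has no observation in the smoothing window.

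Several tools come from earlier work. Polynomial approximation with unbiased estimation, and its dual, moment matching, were developed by Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Wu and Yang (2016). Truncation by total resolution goes back to Smolyak (1963), and related truncations of U-statistics appear in Kerkyacharian and Picard (1996) and Robins et al. (2017). Cai and Yuan (2010) used product structure to estimate a covariance function from sparse curves at a nearly univariate rate. Our contribution is to control all of the roughly $\log n$ orders at once through a generating function, and to match the result by a prior in which one hidden phase couples all resolutions.

Section 2 gives the model and Section 3 the estimator. The results are in Section 4, and the Appendix contains the conditions and proofs.

## 2 Regression with an Auxiliary Discrete Covariate

We observe independent copies $O_i=(X_i,Z_i,\delta_i,\delta_iY_i)$, $i=1,\dots,n$. Here $X\in[0,1]^d$, $Z\in\{1,\dots,k\}$, $Y\in[0,1]$, and $\delta=1$ when $Y$ is observed. The response is missing at random given $(X,Z)$:
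$$P(\delta=1\mid Y,X=x,Z=z)=w_z(x). \tag{2.1}$$

Let $\mu_z(x)$ and $\sigma_z^2(x)$ be the conditional mean and variance of $Y$ given $X=x$ and $Z=z$. Write the density of $(X,Z)$ as $p_zf_z(x)$ with $p_z=1/k$. The function $f_z$ need not integrate to one, so the level probabilities are unknown and may differ by constant factors. The target is
$$m(x)=\frac{\phi(x)}{f(x)},\qquad \phi=\sum_zp_zf_z\mu_z,\qquad f=\sum_zp_zf_z,$$
at a fixed $x_0\in(0,1)^d$.

Chen and Tang (2011) assume $\mu_z=m$ for every $z$. Without this assumption, a regression of the complete cases on $X$ estimates
$$m(x)+\frac{\mathrm{cov}\{w_Z(x),\mu_Z(x)\mid X=x\}}{E\{w_Z(x)\mid X=x\}}.$$

Let $\mathcal P_k$ be the set of laws satisfying C.1 and C.2 of the Appendix. Thus $f_z$, $w_z$ and $\mu_z$ lie in a Hölder ball of order $s>0$ and radius $M$, and $f_z,w_z\ge1/M$. The minimax risk is
$$\mathcal R(n,k)=\inf_{\hat m}\sup_{P\in\mathcal P_k}\big[E_P\{\hat m-m(x_0)\}^2\big]^{1/2}.$$
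We compare it with $\rho_n=n^{-s/(2s+d)}$, the optimal rate when no response is missing (Stone, 1980).

## 3 Adjusting for Missing Values in Sparse Cells

Put $A=(1,\delta Y,\delta)$ and $v_z=(f_z,\ f_zw_z\mu_z,\ f_zw_z)$. Linear functionals of $v_z$ have unbiased estimators. The quantity we need is nonlinear: $f_z\mu_z=\Phi(v_z)$, where $\Phi(v)=v_1v_2/v_3$. We first replace $\Phi$ by the polynomial
$$\Phi_Q(v)=\frac{v_1v_2}{M}\sum_{q=0}^{Q-1}\Big(1-\frac{v_3}{M}\Big)^q=\Phi(v)\Big\{1-\Big(1-\frac{v_3}{M}\Big)^Q\Big\}. \tag{3.1}$$

Next we split $v_z(x_0)$ by resolution. Let $K$ be a kernel satisfying C.3. For a starting bandwidth $h_0$, define
$$h_j=2^{-j}h_0,\qquad K_j(x)=h_j^{-d}K\{(x-x_0)/h_j\},\qquad D_0=K_0,\qquad D_j=K_j-K_{j-1}\quad(j\ge1),$$
and
$$\xi_{zj}(O)=p_z^{-1}I(Z=z)D_j(X)A,\qquad \theta_{zj}=E\xi_{zj}=\int D_jv_z,\qquad \theta_z(t)=\sum_{j\ge0}\theta_{zj}t^j.$$
Then $\theta_z(1)=v_z(x_0)$.

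For a power series $g(t)$, let $S_L[g]$ be the sum of its coefficients of $t^0,\dots,t^L$. We approximate $\phi(x_0)$ by
$$T=\sum_zp_z\,S_L\big[\Phi_Q\{\theta_z(t)\}\big]. \tag{3.2}$$
This is a polynomial of degree at most $Q+1$ in the coordinates $\theta_a$ of the vectors $\theta_{zj}$, $j\le L$. Let $\hat T$ be its unbiased U-statistic. That is, each monomial $\theta_{a_1}\cdots\theta_{a_q}$ is replaced by the average of $\xi_{a_1}(O_{i_1})\cdots\xi_{a_q}(O_{i_q})$ over distinct indices $i_1,\dots,i_q$. The proposed estimator is
$$\hat m=\frac{\hat T}{\max\{\hat f,\,1/(2M)\}},\qquad \hat f=\frac1n\sum_{i=1}^nK_L(X_i). \tag{3.3}$$
Its effective bandwidth is $h=h_L$.

The truncation in (3.2) keeps a product of factors at resolutions $j_1,\dots,j_q$ only if $j_1+\dots+j_q\le L$. An observation in the narrowest window therefore receives its correction from observations of the same level in much wider windows. Two observations of one level are never required to fall in the narrowest window.

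The estimator can be computed in $O\{nQ(L+1)^2\}$ arithmetic operations. For a multi-index $\kappa$, the U-statistic for $\theta_z(t)^\kappa$ modulo $t^{L+1}$ is $\kappa!\,(n-|\kappa|)!/n!$ times the coefficient of $u^\kappa$ in
$$\prod_{i:Z_i=z}\Big\{1+\sum_{j\le L}u^T\xi_{zj}(O_i)\,t^j\Big\}.$$
Only the coefficients with $\kappa_1,\kappa_2\le1$ and $\kappa_3<Q$ are needed.

## 4 Main Results

Positive constants $c$ and $C$ may change between appearances. Unless stated otherwise, they depend only on $s,d,M,x_0$ and the fixed kernel.

### 4.1 Effect of the Number of Levels

With $\nu=n/k$, define
$$\Lambda=\min\Big\{1,\Big(\frac{\log n}{\nu}\Big)^{s/d}\Big\}\log n,\qquad \Gamma=\frac{\log n}{\log(e+\nu^{-1}\log n)}.$$

**Theorem 1** *Under C.1 and C.2, for all sufficiently large $n$ and all $1\le k\le n$,*
$$c\,\rho_n\,e^{c\Lambda}\le\mathcal R(n,k)\le C\rho_n\,e^{C\Lambda} \tag{4.1}$$
*and*
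$$e^{-C\Gamma}\le\mathcal R(n,k)\le e^{-c\Gamma}. \tag{4.2}$$
*Consequently, for any sequence $k=k_n\le n$:*

*(a) $\mathcal R(n,k)=O(\rho_n)$ if and only if $k=O\{n/(\log n)^{1+d/s}\}$;*

*(b) $\mathcal R(n,k)=\rho_n\,n^{o(1)}$ if and only if $k=o(n/\log n)$;*

*(c) $\mathcal R(n,k)=O(n^{-a})$ for some $a>0$ if and only if $k=O(n/\log n)$.*

**Remark 1.** The bound (4.1) is the informative one when $\nu$ is large relative to $\log n$, and (4.2) is the informative one otherwise. The whole transition takes place at polylogarithmic level sizes. For $d=1$ and $s=2$, the risk is of order $n^{-2/5}$ at $\nu=(\log n)^{3/2}$. It is $n^{-2/5}\exp[\Theta\{(\log n)^{1/2}\}]$ at $\nu=(\log n)^{5/4}$. For bounded $\nu$ it is $\exp\{-\Theta(\log n/\log\log n)\}$.

**Remark 2.** The exponent $1+d/s$ comes from the roughly $\log n$ ways of dividing the total resolution $L$ between two factors. Their variances add up to $\log n/(\nu h_0^d)$ times the usual variance, and their biases add up to $h_0^s\log n$ times the usual bias. Both ratios can be kept bounded only if $\nu$ is at least of order $(\log n)^{1+d/s}$. The lower bound shows that no estimator avoids this conflict, including one that smooths across levels. It holds even when $X$ and $Z$ are known to be independent and uniform.

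**Remark 3.** Let $\delta$ be a treatment that is ignorable given $(X,Z)$, and let both arms satisfy C.1 and C.2. Theorem 1 then holds for the conditional treatment effect $E\{Y(1)-Y(0)\mid X=x_0\}$. The upper bounds apply to each arm. For the lower bounds take $Y(0)=0$ and note that the constructions used have $3/8\le w_z\le5/8$.

### 4.2 Leading Order Variance

An oracle who knew $w_z(x_0)$ and $\mu_z(x_0)$ for every level could use the AIPW estimator
$$\tilde m=\frac{\sum_iK_L(X_i)\tilde Y_i}{\sum_iK_L(X_i)},\qquad \tilde Y_i=\mu_{Z_i}(x_0)+\frac{\delta_i\{Y_i-\mu_{Z_i}(x_0)\}}{w_{Z_i}(x_0)}.$$
Below the threshold, (3.3) reproduces this estimator to first order.

**Theorem 2** *Assume C.1–C.3 and $k=o\{n/(\log n)^{1+d/s}\}$. Take $Q=\lceil2M^3\log n\rceil$, and choose $h_0$ and $h=h_L$ so that*
$$\nu h_0^d/\log n\to\infty,\qquad h_0^s\log n\to0,\qquad nh^d\to\infty,\qquad nh^{2s+d}=O(1).$$
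*Then $\hat m-\tilde m=o_p\{(nh^d)^{-1/2}\}$ along any sequence of laws in $\mathcal P_k$.*

*Suppose also that $nh^{2s+d}\to0$, that the functions $\sigma_z^2$ are equicontinuous at $x_0$ over $z$ and $n$, and that*
$$V=E\Big[\frac{\sigma_Z^2(x_0)}{w_Z(x_0)}+\{\mu_Z(x_0)-m(x_0)\}^2\,\Big|\,X=x_0\Big]$$
*is bounded away from zero. Then, with $R(K)=\int K^2$,*
$$\Big\{\frac{nh^df(x_0)}{R(K)V}\Big\}^{1/2}\{\hat m-m(x_0)\}\xrightarrow{d}N(0,1).$$

### 4.3 Unequal Levels and Rough Designs

When the level probabilities are not comparable, the additional error is at most of the order of the total probability of the rare levels.

**Corollary 1** *Let $Z$ take countably many values with arbitrary unknown probabilities $\pi_z$. Assume C.1 and C.2, with $f_z$ the conditional density of $X$ given $Z=z$. For large $n$ there is an estimator of $m(x_0)$, not depending on the $\pi_z$, whose root mean squared error is at most*
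$$C\rho_n+C\sum_z\pi_z\,I\{n\pi_z<2(\log n)^{1+d/s}\}.$$

Smoothness of the design density has no effect on the rate in ordinary regression. With many levels it determines the rate.

**Theorem 3** *Let $0<\gamma<s$. Keep C.1, and modify C.2 so that $f_z$ lies in the Hölder ball of order $\gamma$, while $w_z$, $\mu_z$ and also $m$ lie in the ball of order $s$. If $\nu/\log n\to\infty$ and $\nu=n^{o(1)}$, the minimax root mean squared error for $m(x_0)$ is $n^{-\gamma/(2\gamma+d)+o(1)}$.*

**Remark 4.** The results concern the risk at a point, with the smoothness and $M$ known. We do not identify the constants in the exponents of (4.1) and (4.2), and we have not studied the finite sample performance of (3.3).

## Appendix: Technical Details

### Technical Assumptions

Let $s_0=\lceil s\rceil-1$. The Hölder ball $\mathcal H(s,M)$ consists of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,s_0$ are bounded by $M$, and whose derivatives of order $s_0$ are Hölder continuous with exponent $s-s_0$ and constant $M$. We fix $M\ge3$.

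**C.1** The observations are independent and identically distributed, $0\le Y\le1$, and (2.1) holds.

**C.2** For every $z$, the functions $f_z,w_z,\mu_z$ belong to $\mathcal H(s,M)$, and $f_z\ge1/M$ and $w_z\ge1/M$.

**C.3** The kernel $K$ is bounded, is supported in $[-1,1]^d$, integrates to one, and has vanishing moments of orders $1,\dots,s_0$.

### Bias and Variance of $\hat T$

For use in Corollary 1 we allow general weights. The sums defining $\phi$ and $T$ may run over any finite set of levels on which $(X,Z)$ has density $p_zf_z$, where $p_z\ge\nu/n$ and $\sum_zp_z\le1$.

**Lemma 1** *Under C.1–C.3 there are constants $c_0,C_1,C_2$, with $c_0\le1$ and $C_1c_0^s\le(s/2)\log2$, such that the following holds. Let $h_0\le c_0$, $L\ge0$ and $1\le Q\le n/2-1$. Put $\epsilon=C_1h_0^s$ and $\zeta=C_2(L+Q)/(\nu h_0^d)$. Then*
$$|E\hat T-\phi(x_0)|\le Ch^se^{\epsilon L}+Ce^{-Q/(2M^3)},\qquad \mathrm{var}(\hat T)\le\frac{C}{nh^d}\sum_{q=0}^{Q}\zeta^q.$$

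*Proof.* **Step 1: analytic bounds.** The components of $v_z$ lie in $\mathcal H(s,C)$. For small $c_0$ all windows lie inside $[0,1]^d$, and C.3 gives $|\int K_jv_z-v_z(x_0)|\le Ch_j^s$. Hence
$$|\theta_{zj}|\le Ch_j^s\quad(j\ge1),\qquad \sup_{|t|\le2^{s/2}}|\theta_z(t)-v_z(x_0)|\le Ch_0^s, \tag{A.1}$$
where $t$ is complex.

Put $r=M^{-2}/4$. The third component of $v_z(x_0)$ lies in $[M^{-2},M]$. On the complex polydisc of radius $2r$ about $v_z(x_0)$ we therefore have $|v_3|\ge M^{-2}/2$ and $|1-v_3/M|\le1-M^{-3}/2$. By (3.1), on this polydisc,
$$|\Phi_Q|\le C,\qquad|\Phi_Q-\Phi|\le Ce^{-Q/(2M^3)}, \tag{A.2}$$
uniformly in $Q$.

Take $c_0$ so small that the supremum in (A.1) is at most $r$. By Cauchy's inequality in $v$, every partial derivative of order $q\ge1$ satisfies $|(\partial^q\Phi_Q)\{\theta_z(t)\}|\le Cq!\,r^{-q}$ for $|t|\le2^{s/2}$. By Cauchy's inequality in $t$, the coefficient of $t^l$ in this function is at most $Cq!\,r^{-q}2^{-sl/2}$ in modulus. Therefore
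$$\big|S_l\big[(\partial^q\Phi_Q)\{\theta_z(t)\}\big]\big|\le C^qq!\qquad\text{for all }l\ge0. \tag{A.3}$$

**Step 2: bias.** Expand $\Phi_Q$ about $\theta_{z0}$. Its Taylor coefficients of total order $q$ are at most $Cr^{-q}$. Choose $C_1$ so that $\|\theta_{zj}\|_1/r\le\epsilon2^{-sj}$ for $j\ge1$, and decrease $c_0$ so that $C_1c_0^s\le(s/2)\log2$.

An integer $l\ge1$ is an ordered sum of $q$ positive integers in $\binom{l-1}{q-1}$ ways. So the terms of order $q$ contribute at most
$$C\,2^{-sl}\epsilon^q\binom{l-1}{q-1} \tag{A.4}$$
to the coefficient of $t^l$ in $\Phi_Q\{\theta_z(t)\}$. The sum of (A.4) over $q$ is $C2^{-sl}\epsilon(1+\epsilon)^{l-1}$. Since $1+\epsilon\le2^{s/2}$, summing over $l>L$ gives
$$\big|\Phi_Q\{v_z(x_0)\}-S_L[\Phi_Q\{\theta_z(t)\}]\big|\le C\epsilon2^{-sL}(1+\epsilon)^L\le Ch^se^{\epsilon L}.$$
Together with (A.2) and $E\hat T=T$, this proves the bias bound.

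**Step 3: variance.** Let $\xi$ collect the $\xi_{zj}$ with $j\le L$, let $\theta=E\xi$, and let $T^{(q)}$ be the $q$th derivative of $T$ at $\theta$, viewed as a symmetric multilinear form. Writing $\xi=\theta+(\xi-\theta)$ in every monomial gives the Hoeffding decomposition
$$\hat T-T=\sum_{q=1}^{Q+1}U_q,$$
where $U_q$ is the average of $T^{(q)}[\xi(O_{i_1})-\theta,\dots,\xi(O_{i_q})-\theta]/q!$ over distinct indices.

The $U_q$ are degenerate U-statistics of different orders and so are uncorrelated. Centring each argument is an orthogonal projection, and $\binom nq^{-1}\le q!\,(2/n)^q$ for $q\le n/2$. Hence
$$EU_q^2\le\frac{(2/n)^q}{q!}\,E\big\{T^{(q)}[\xi(O_1),\dots,\xi(O_q)]^2\big\}. \tag{A.5}$$

Derivatives of $T$ involving two different levels vanish. Within level $z$, the derivative with respect to components $b_1,\dots,b_q$ of $\theta_{zj_1},\dots,\theta_{zj_q}$ equals
$$p_z\,S_{L-|j|}\big[(\partial_{b_1}\cdots\partial_{b_q}\Phi_Q)\{\theta_z(t)\}\big] \tag{A.6}$$
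if $|j|=j_1+\dots+j_q\le L$, and is zero otherwise. By (A.3) it is at most $p_zC^qq!$ in modulus.

For $j\le j'$,
$$\int|D_jD_{j'}|\le\|D_j\|_\infty\|D_{j'}\|_1\le C(h_jh_{j'})^{-d/2}2^{-d(j'-j)/2}.$$
The last factor is summable in $j'-j$. Thus, for all vectors $a_j\in\mathbb R^3$,
$$E\Big(\sum_{j\le L}a_j^T\xi_{zj}\Big)^2\le Cp_z^{-1}\sum_{j\le L}|a_j|^2h_j^{-d}. \tag{A.7}$$
This is an inequality between positive semidefinite matrices, so it also holds for their $q$-fold tensor powers.

The contribution of level $z$ to $T^{(q)}[\xi(O_1),\dots,\xi(O_q)]$ vanishes unless $Z_1=z$, so the square has no cross terms between levels. It follows that
$$E\big\{T^{(q)}[\xi(O_1),\dots,\xi(O_q)]^2\big\}\le C^q(q!)^2h_0^{-dq}\sum_zp_z^{2-q}\sum_{|j|\le L}2^{d|j|}.$$
Here $\sum_zp_z^{2-q}\le(n/\nu)^{q-1}$, and for $q\le Q+1$,
$$\sum_{|j|\le L}2^{d|j|}\le2^{dL+1}\binom{L+q-1}{q-1}\le2^{dL+1}\frac{(L+Q)^{q-1}}{(q-1)!}.$$
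On substituting in (A.5), the factorials cancel up to a factor $q\le2^q$. Since $h^{-d}=2^{dL}h_0^{-d}$, a suitable $C_2$ gives
$$EU_q^2\le C(nh^d)^{-1}\zeta^{q-1}. \tag{A.8}$$
Summing over $q$ completes the proof. ∎

### Proof of the Upper Bounds in Theorem 1

Since $f(x_0)\ge1/M$ and $0\le m\le1$,
$$|\hat m-m(x_0)|\le2M\{|\hat T-\phi(x_0)|+|\hat f-f(x_0)|\}. \tag{A.9}$$
The estimator $\hat f$ has bias $O(h^s)$ and variance $O\{(nh^d)^{-1}\}$, so it suffices to apply Lemma 1.

For (4.1), first let $\nu\ge C_0\log n$, with $C_0$ chosen below. Take
$$Q=\lceil2M^3\log n\rceil,\qquad h_0=\max\{(C_3\log n/\nu)^{1/d},\ n^{-1/(2s+d)}\}.$$
Let $L\ge0$ be the smallest integer with $h_L\le n^{-1/(2s+d)}$. If $h_0\le1$ then $L\le2\log n$ for large $n$. Choose $C_3$ so that this implies $\zeta\le1/2$, and then $C_0$ so that $h_0\le c_0$.

If the second term attains the maximum defining $h_0$, then $L=0$. So in either case $\epsilon L\le C\Lambda$, and Lemma 1 bounds the risk by $C\rho_ne^{C\Lambda}$. If instead $\nu<C_0\log n$, then $\Lambda\ge c\log n$ and the bound follows from $\mathcal R\le1$.

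For (4.2), take $h_0=c_0$ and $L=Q=\lceil a\Gamma\rceil$ for a small constant $a\le1$. Note that $\Gamma\le\log n$ and that $\Gamma\to\infty$ uniformly in $k\le n$. The bias is at most $C2^{-sL/2}+Ce^{-Q/(2M^3)}$. Since $\zeta\le C\nu^{-1}\log n$, the variance is at most
$$Cn^{-1}(e+\nu^{-1}\log n)^{C'Q}\le Cn^{-1+2aC'},$$
where $C'$ does not depend on $a$. Taking $a\le1/(4C')$ gives the result. ∎

### A Lemma for the Lower Bounds

From now on $Y$ is binary and $Z$ is uniform. A *level law* is a law of $(X,\delta,\delta Y)$ given $Z$. Let $P_0$ be the level law with $f=1$ and $w=\mu=1/2$.

Fix an infinitely differentiable function $\psi$ supported in $[-1,1]^d$, with $\psi=1$ on $[-1/2,1/2]^d$ and $\int\psi=0$. Compare the model in which every level has law $P_0$ with the model in which every $\mu_z$ is changed to $1/2+ch^s\psi\{(x-x_0)/h\}$, where $h=n^{-1/(2s+d)}$. The Kullback–Leibler divergence between the two samples is bounded, so the two-point method (Tsybakov, 2009, Chapter 2) gives
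$$\mathcal R(n,k)\ge c\rho_n. \tag{A.10}$$

Now let $\{P_\omega\}$ be level laws with densities $1/M\le f_\omega\le M$ and conditional means $\mu_\omega$. Suppose that every assignment of $P_0$ and the $P_\omega$ to the $k$ levels belongs to the model. Let $\omega$ and $\omega'$ be independent with law $\Pi$. Let $\chi(\omega)\in[-1,1]$ satisfy $E\chi(\omega)=E\{\chi(\omega)f_\omega(x_0)\}=0$. Define
$$H(\omega,\omega')=\int\Big(\frac{dP_\omega}{dP_0}-1\Big)\Big(\frac{dP_{\omega'}}{dP_0}-1\Big)dP_0,$$
$$\mathcal I=k\,E\{\chi(\omega)\chi(\omega')(1+H/k)^n\},\qquad\Delta=\big|E\{\chi(\omega)f_\omega(x_0)\mu_\omega(x_0)\}\big|.$$

**Lemma 2** *There is a constant $C_4$ such that, if $\mathcal I\le1/8$ and $\Delta\ge C_4k^{-1/2}$, the minimax root mean squared error is at least $c\Delta$.*

*Proof.* Define two priors, indexed by $\pm$. Independently for each level, use $P_0$ with probability $1/2$, and otherwise use $P_\omega$ with $\omega$ drawn from $(1\pm\chi)\,d\Pi$.

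Given $Z_1,\dots,Z_n$, the levels are independent. The $N_z$ observations of level $z$ have a mixture density $g_\pm\ge1/2$ with respect to $P_0^{N_z}$. The Kullback–Leibler divergence between $g_+$ and $g_-$ is at most
$$\int\frac{(g_+-g_-)^2}{g_-}\,dP_0^{N_z}\le2\int(g_+-g_-)^2dP_0^{N_z}=2E\{\chi(\omega)\chi(\omega')(1+H)^{N_z}\}.$$
Sum over $z$ and average over $N_z$, which is binomial$(n,1/k)$. The divergence between the two laws of the sample is then at most $2\mathcal I\le1/4$. By Pinsker's inequality their total variation distance is below $0.36$.

Under either prior, $\phi(x_0)$ and $f(x_0)$ are averages of $k$ independent bounded variables. The two prior means of $f(x_0)$ agree, and those of $\phi(x_0)$ differ by $\Delta$. So the ratios $m_\pm$ of the prior means satisfy $|m_+-m_-|\ge\Delta/M$. For large $C_4$, Chebyshev's inequality gives $|m(x_0)-m_\pm|\le\Delta/(4M)$ with prior probability at least $0.9$.

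For any estimator, one of the two priors gives probability at least $0.32$ to the event $|\hat m-m_\pm|\ge\Delta/(2M)$. Under that prior, $|\hat m-m(x_0)|\ge\Delta/(4M)$ with probability at least $0.22$. ∎

### Proof of the Lower Bounds in Theorem 1

Let $\omega$ be uniform on $[0,2\pi]$ and let $\chi(\omega)=\cos L\omega$ for an integer $L\ge1$. For a function $g_\omega$ with $|g_\omega|\le1/4$, take
$$f_\omega=1,\qquad w_\omega=\frac{1-g_\omega}{2},\qquad\mu_\omega=\frac1{2(1-g_\omega)}.$$
Given $X$, the outcomes "missing", "observed one" and "observed zero" have probabilities $(1+g_\omega)/2$, $1/4$ and $(1-2g_\omega)/4$. Hence
$$H=\frac32\int g_\omega g_{\omega'},\qquad\Delta=\frac12\Big|\sum_{q\ge1}E\{g_\omega(x_0)^q\cos L\omega\}\Big|. \tag{A.11}$$

**The bound (4.1).** If $\nu>(\log n)^{1+d/s}$, then $\Lambda<1$ and (A.10) suffices. So let $\nu\le(\log n)^{1+d/s}$. For small constants $c_1$ and $c_2$, set
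$$h_0^d=c_2\min(1,\nu^{-1}\log n),\qquad h_j=2^{-j}h_0,\qquad\psi_j(x)=\psi\{(x-x_0)/h_j\},$$
$$g_\omega=c_1\sum_{j=1}^Lh_j^s\cos(j\omega)\,\psi_j.$$
For $j'>j$, the support of $\psi_{j'}$ lies where $\psi_j=1$. Since $\int\psi=0$, the $\psi_j$ are orthogonal.

*Membership in the model.* The derivatives of $g_\omega$ of order at most $s_0$ are bounded by $Cc_1$, by summing geometric series. If $s$ is an integer, the derivatives of order $s$ of the functions $h_j^s\psi_j$ are bounded, and at each point at most one of them is nonzero. If $s$ is not an integer, the increments of the derivatives of $g_\omega$ of order $s_0$ are at most
$$Cc_1\sum_j\min\big(h_j^{s-s_0},\ h_j^{s-s_0-1}|x-y|\big)\le Cc_1|x-y|^{s-s_0}.$$
So $g_\omega\in\mathcal H(s,Cc_1)$ uniformly in $L$. For small $c_1$ it follows that $|g_\omega|\le1/4$ and that C.2 holds.

*Separation.* Put $t=e^{i\omega}$ and $\eta=c_1h_0^s/2\le1/2$. Then
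$$g_\omega(x_0)=\eta\sum_{j=1}^L2^{-sj}(t^j+t^{-j}).$$
The $q$th expectation in (A.11) is the coefficient of $t^L$ in $g_\omega(x_0)^q$. All coefficients are nonnegative, so discarding the negative powers of $t$ gives
$$\Delta\ge\frac12\,2^{-sL}\sum_{q=1}^L\binom{L-1}{q-1}\eta^q=\frac\eta2\,2^{-sL}(1+\eta)^{L-1}\ge c\,h_L^s\,e^{\eta L/2}. \tag{A.12}$$

*Information.* Put $u=e^{i\omega'}$ and $\tau_j=\frac32c_1^2\|\psi\|_2^2\,h_j^{2s+d}$. By orthogonality,
$$H=H(t,u)=\frac14\sum_{j=1}^L\tau_j(t^j+t^{-j})(u^j+u^{-j}).$$
Write $e^{\nu H}=\sum_{a,b\in\mathbb Z}e_{a,b}t^au^b$. The coefficients of $H$ are nonnegative and $\binom nqk^{-q}\le\nu^q/q!$. Hence $e_{a,b}\ge0$ and $\mathcal I\le k\,e_{L,L}$.

Apply $t\,\partial/\partial t$ to $e^{\nu H}$ and compare the coefficients of $t^Lu^L$. Dropping the negative terms and using $j\le L$, we obtain
$$e_{L,L}\le\nu\sum_{j=1}^L\tau_j\,(e_{L-j,L-j}+e_{L-j,L+j}).$$
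Define $\lambda\ge1$ by $\lambda^2=2^{2s+d}e^{-\eta/2}$, so that $\tau_j\lambda^{2j}=\tau_0e^{-\eta j/2}\le\tau_0$. The index pairs on the right of the last display are distinct. Multiplying it by $\lambda^{2L}$ therefore gives
$$\lambda^{2L}e_{L,L}\le\nu\tau_0\sum_{a,b}e_{a,b}\lambda^{a+b}=\nu\tau_0\,e^{\nu H(\lambda,\lambda)}.$$
Moreover,
$$\nu H(\lambda,\lambda)\le\nu\tau_0\sum_{j\ge1}e^{-\eta j/2}\le\frac{2\nu\tau_0}{\eta}=12\|\psi\|_2^2\,\eta\,\nu h_0^d.$$
Combining these bounds,
$$\mathcal I\le n\tau_Le^{\eta L}\qquad\text{whenever}\qquad24\|\psi\|_2^2\,\nu h_0^d\le L. \tag{A.13}$$

*Choice of $L$.* The sequence $n\tau_Le^{\eta L}$ decreases geometrically in $L$. Let $L$ be the smallest integer for which it is at most $1/8$. Since $h_0\ge c(\log n)^{-1/s}$, we have $2^{(2s+d)L}\ge8n\tau_0\ge n/(\log n)^C$. Hence $L\ge\log n/(2s+d)$ for large $n$. As $\nu h_0^d\le c_2\log n$, the condition in (A.13) holds for small $c_2$, and so $\mathcal I\le1/8$.

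Minimality of $L$ gives $h_L^{2s+d}\ge cn^{-1}e^{-\eta L}$. Also $\eta L\ge c\Lambda$. By (A.12),
$$\Delta\ge c\rho_n\exp\Big\{\Big(\frac12-\frac s{2s+d}\Big)\eta L\Big\}\ge c\rho_ne^{c\Lambda}.$$
In the present range $k^{-1/2}=o(\rho_n)$, so Lemma 2 proves the lower bound in (4.1).

**The bound (4.2).** If $\nu>\log n$, then $\Gamma\ge c\log n$ and (A.10) suffices. Otherwise put $y=\nu^{-1}\log n\ge1$ and take the constant function $g_\omega=\frac14\cos\omega$. This is the classical Chebyshev moment matching construction.

By (A.11), $\Delta\ge8^{-L}/2$ and $H=\frac3{32}\cos\omega\cos\omega'$. Powers of $H$ below the $L$th do not contribute to $\mathcal I$. Take $L=\lceil C_5\Gamma\rceil$, with $C_5\ge4$ so large that $L/(e\nu)\ge2(e+y)^{1/2}$ for all $y\ge1$. Then, for large $n$,
$$\mathcal I\le n\sum_{q\ge L}\frac{\nu^q}{q!}\le2n\Big(\frac{e\nu}{L}\Big)^L\le2n^{1-C_5/2}\le\frac18.$$
If $\Delta\ge C_4k^{-1/2}$, Lemma 2 gives $\mathcal R\ge c8^{-L}$. If not, then $8^{-L}\le C(\log n/n)^{1/2}\le\rho_n$, and (A.10) gives the same conclusion. This proves (4.2).

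Finally, $\Lambda=O(1)$ is equivalent to $k=O\{n/(\log n)^{1+d/s}\}$, and $\Lambda=o(\log n)$ is equivalent to $k=o(n/\log n)$. The ratio $\Gamma/\log n$ is bounded away from zero exactly when $k=O(n/\log n)$. This gives (a)–(c). ∎

### Proof of Theorem 2

We use the notation of Lemma 1. Since $nh^d\to\infty$, we have $L=O(\log n)$, and so $\zeta\to0$ and $\epsilon(L+1)\to0$.

Let $a_z=\nabla\Phi\{v_z(x_0)\}$, which is $(\mu_z,\,1/w_z,\,-\mu_z/w_z)$ evaluated at $x_0$. Then
$$\tilde T=\frac1n\sum_iK_L(X_i)\tilde Y_i=\frac1n\sum_i\sum_zp_z\sum_{j\le L}a_z^T\xi_{zj}(O_i).$$

By (A.1), (A.2) and Cauchy's inequality, $\nabla\Phi_Q\{\theta_z(t)\}-a_z=o(1)$ uniformly in $z$ and $|t|\le2^{s/2}$. Hence $S_l[\nabla\Phi_Q\{\theta_z(t)\}]-a_z=o(1)$ uniformly in $z$ and $l$. By (A.6) and (A.7), $\mathrm{var}(U_1-\tilde T)=o\{(nh^d)^{-1}\}$. By (A.8), $\sum_{q\ge2}EU_q^2=o\{(nh^d)^{-1}\}$.

We next compare the means. The terms with $q\ge2$ in (A.4), summed over $l>L$, are at most
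$$C\sum_{l>L}2^{-sl}\epsilon\{(1+\epsilon)^{l-1}-1\}\le C\epsilon^2(L+1)2^{-sL}e^{\epsilon L}=o(h^s).$$
The terms of order one sum to $\nabla\Phi_Q(\theta_{z0})^T\sum_{j>L}\theta_{zj}=a_z^T\sum_{j>L}\theta_{zj}+o(h^s)$. Since $\Phi$ is homogeneous of degree one, $\Phi\{v_z(x_0)\}=a_z^Tv_z(x_0)$. Therefore
$$T=\sum_zp_z\,a_z^T\Big\{v_z(x_0)-\sum_{j>L}\theta_{zj}\Big\}+o(h^s)+O(n^{-1})=E\tilde T+o\{(nh^d)^{-1/2}\}.$$
Thus $\hat T-\tilde T=o_p\{(nh^d)^{-1/2}\}$. Since $\hat f-f(x_0)\to0$ in probability, the first claim follows.

For the second claim,
$$\hat f\,\{\tilde m-m(x_0)\}=\frac1n\sum_iK_L(X_i)\{\tilde Y_i-m(x_0)\}.$$
The summands are independent and bounded by $Ch^{-d}$. They have mean $O(h^s)$ and variance $h^{-d}\{R(K)f(x_0)V+o(1)\}$. Lindeberg's theorem applies because $nh^d\to\infty$, and the mean is negligible because $nh^{2s+d}\to0$. ∎

### Proof of Corollary 1

Put $\nu_0=(\log n)^{1+d/s}$. Let $p_z$ be the relative frequency of level $z$ among the first $\lfloor n/2\rfloor$ observations, and retain the levels with $np_z\ge\nu_0$.

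At most $8n$ levels have $n\pi_z\ge\nu_0/8$. By Chernoff's bound, each of them satisfies $1/2\le p_z/\pi_z\le2$ except with probability $2e^{-c\nu_0}$. Any other level is retained with probability at most $(en\pi_z/\nu_0)^{\nu_0/3}\le Cn\pi_ze^{-c\nu_0}$. So with probability $1-O(n^{-1})$, every retained level has $1/2\le p_z/\pi_z\le2$ and every discarded level has $n\pi_z<2\nu_0$.

Condition on a first half with this property. Compute $\hat T$ from the second half, using the retained levels and the weights $p_z$. Compute $\hat f$ from all observations in the second half. Lemma 1 applies with $(\pi_z/p_z)f_z$, $2M$ and $\nu_0/2$ in place of $f_z$, $M$ and $\nu$.

With the tuning used for (4.1), $\hat T$ estimates the retained part of $\sum_z\pi_zf_z(x_0)\mu_z(x_0)$ with root mean squared error $O(\rho_n)$. The discarded part is at most $M\sum_z\pi_zI(n\pi_z<2\nu_0)$. Now use (A.9). Truncating the estimator to $[0,1]$ makes the exceptional event contribute $O(n^{-1/2})$. ∎

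### Proof of Theorem 3

The model is contained in that of Theorem 1 with smoothness $\gamma$ and a larger $M$. There $\Lambda=o(\log n)$, which gives the upper bound.

For the lower bound we combine the Chebyshev construction with the coupled signs of Robins et al. (2009). Fix an integer $L\ge1$; constants may now depend on $L$ and $\gamma$. Let $\omega=(\vartheta,\alpha,\beta)$, where $\vartheta$ is uniform on $[0,2\pi]$ and $\alpha,\beta$ are uniform signs, all independent. Put $\chi=\alpha\beta\cos L\vartheta$ and
$$g=c_1h^\gamma\psi\{(x-x_0)/h\}\cos\vartheta,\qquad b=c_1h^s\psi\{(x-x_0)/h\}.$$
Give the outcomes "missing", "observed one" and "observed zero" the following densities in $x$:
$$\frac{1-g}2+2\alpha b,\qquad\frac{1-g}4-\alpha b+\beta b,\qquad\frac{1-g}4-\alpha b-\beta b.$$
Then
$$f_\omega=1-g,\qquad w_\omega=\frac12-\frac{2\alpha b}{f_\omega},\qquad f_\omega\Big(\mu_\omega-\frac12\Big)=\frac{2\beta b}{1-4\alpha b/f_\omega}.$$

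For every assignment of these laws and $P_0$ to the levels, each of $w_z-1/2$, $\mu_z-1/2$ and $m-1/2$ has the form $c_1h^s\Psi\{(x-x_0)/h\}$. The derivatives of $\Psi$ up to order $\lceil s\rceil$ are uniformly bounded. So for small $c_1$ we have $w_z,\mu_z,m\in\mathcal H(s,M)$, $f_z\in\mathcal H(\gamma,M)$ and $f_z,w_z\ge1/M$.

Averaging over the signs gives
$$E(\alpha\beta f_\omega\mu_\omega\mid\vartheta)=2b\sum_{q\ \mathrm{odd}}\Big(\frac{4b}{1-g}\Big)^q.$$
At $x_0$ this is a power series in $g$ with nonnegative coefficients. Keeping only the term $8b^2g^L$ shows that $\Delta\ge ch^S$, where $S=2s+L\gamma$.

The three perturbations are orthogonal under $P_0$, so
$$H=\int gg'+(16\alpha\alpha'+8\beta\beta')\int b^2,$$
where primes refer to $\omega'$. All Fourier coefficients of $H$ are nonnegative, so $\mathcal I\le kE\{\chi(\omega)\chi(\omega')e^{\nu H}\}$. This expectation factorizes. If $\nu h^{2\gamma+d}\le1$, it gives
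$$\mathcal I\le k\,\sinh\Big(16\nu\!\int b^2\Big)\sinh\Big(8\nu\!\int b^2\Big)\sum_{q\ge L}\frac{(C\nu h^{2\gamma+d})^q}{q!}\le Ck\nu^{L+2}h^{2S+(L+2)d}.$$

Choose $h$ so that the right side equals $1/8$. Since $\nu=n^{o(1)}$, the condition $\nu h^{2\gamma+d}\le1$ holds for large $n$, and
$$\Delta\ge n^{-S/\{2S+(L+2)d\}-o(1)}.$$
This exceeds $C_4k^{-1/2}$ for large $n$, so Lemma 2 applies. The exponent $S/\{2S+(L+2)d\}$ tends to $\gamma/(2\gamma+d)$ as $L\to\infty$, which proves the lower bound. ∎
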